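\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\ideal}[1]{\langle #1\rangle}

\title{Generator Transforms by Substitution:\\
A Short Proof of the Ideal-Invariance Theorem for Border Bases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
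\maketitle

\begin{abstract}
Training data for learned polynomial solvers can be produced backwards: one
starts from a basis $G$ of a zero-dimensional ideal in $n$ variables and
multiplies it by a random polynomial matrix $A$ with $r$ rows. Kera,
Pelleriti, Ishihara, Zimmer and Pokutta justify this by a theorem stating that
a generic $A$ changes the ideal when $r\le n$ and $G$ is a border basis, and
preserves it when $r>n$. We give a one-page proof in which both directions
come from solving $AG=0$ for the constant coefficients of one column of $A$.
It uses no Gr\"obner bases, primary decompositions or fibre dimensions, and it
works in every characteristic. The first assertion turns out to hold for every
generating set. The second is false as printed for some non-radical ideals. We
prove that it holds exactly when the ideal needs at most $r$ generators at
each of its zeros, a condition that is automatic for radical ideals. The same
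argument gives an explicit failure probability over finite fields.
\end{abstract}

\section{Introduction}

Gr\"obner bases and border bases are standard tools for solving polynomial
systems with finitely many solutions. Transformers have been trained to
predict such bases~\cite{kera2024} and to guide their
computation~\cite{kera2025}. Both uses require many systems whose ideals are
under control. These are obtained by choosing a basis $G$ of $s$ polynomials
first, and then forming $F=AG$ with an $r\times s$ polynomial matrix $A$.

The difficulty is to ensure that $\ideal{F}=\ideal{G}$. A left inverse of $A$
is enough~\cite{kera2024}, but it forces $r\ge s$, and a border basis usually
has many more elements than there are variables. Kera et
al.~\cite[Theorem~4.5]{kera2025} remove this restriction.\footnote{All
statements and numbers cited from~\cite{kera2025} refer to the arXiv version
of May 2025. We have not compared it with the proceedings version.} For a
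zero-dimensional ideal $\ideal{G}$ in $n$ variables and a generic $A$, their
theorem makes two assertions:
\begin{enumerate}
\item[(a)] $\ideal{AG}\ne\ideal{G}$ when $r\le n$ and $G$ is a border basis;
\item[(b)] $\ideal{AG}=\ideal{G}$ when $r>n$.
\end{enumerate}
This is the main algebraic result of their paper. Of its other two main-text
theorems, the correctness of the oracle algorithm is inherited from the
classical algorithm, and the sampling theorem is linear algebra
(cf.\ Appendix~\ref{app:sampling}). The argument for (a) and (b) takes several
pages. It computes quotients of a parametric ideal, compares primary
decompositions, and specializes Gr\"obner bases under block orderings.

Here we replace that argument by a substitution. The statement needs one
repair, since \emph{assertion (b) is false for some non-radical ideals}
(Example~\ref{ex:counter}). We prove (a) in full, prove (b) for every pair
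$(G,r)$ for which it is true, and show that in the remaining cases no matrix
$A$ works at all.

\textbf{Contributions.} There are three.
\begin{enumerate}
\item \textbf{One short argument for both directions:}
Solving $AG=0$ for $r$ of the coefficients of $A$ defines a ring homomorphism.
It has a kernel when $r>n$ and is injective when $r\le n$. The theorem follows
from this dichotomy and one determinant for each zero of $G$.

\item \textbf{The exact threshold:}
A generic $A$ preserves $\cI=\ideal{G}$ if and only if
$r\ge\max\{n+1,\mu(\cI)\}$, where $\mu(\cI)$ is the largest number of
generators that $\cI$ needs at a zero. No border basis hypothesis is required.
For radical ideals, including all those sampled in~\cite{kera2025}, the
threshold is $n+1$ as claimed there.

\item \textbf{An explicit finite-field bound:}
Counting monomials makes the argument quantitative. This replaces the
unspecified Gr\"obner degree bound in~\cite[Corollary~C.11]{kera2025}.
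\end{enumerate}

The observation that shortens the case $r\le n$ is that injectivity can be
read off from a top-degree part in which $G$ does not appear. What is left to
check is that $r\le n$ independent linear equations in $n$ unknowns have a
solution.

\textbf{Further related work.}
Kronecker~\cite{kronecker} showed that $n+1$ polynomials cut out any algebraic
set in $n$-space, and Coquand~\cite{coquand} gave a constructive proof of a
generalization. A version with generic linear combinations goes back to Perron
(see~\cite[Theorem~2.8]{dogan}), and such randomization is routine in
numerical algebraic geometry~\cite{sommese}. Our use of algebraic dependence
belongs to this tradition~\cite{perron}. Garg and Saxena~\cite{garg} also use
degree bounds for algebraic relations to analyse random linear combinations.
These results concern zero sets. For ideals, the number $\max\{n+1,\mu(\cI)\}$
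is the Forster--Swan bound~\cite{forster,swan} on the number of generators of
$\cI$, and bounds of this type can be proved by dimension counts over infinite
fields~\cite{first}.

We therefore claim no novelty for the principle behind the case $r>n$. Our
substitution is the familiar incidence variety written in coordinates, which
lets us do without the theorem on dimensions of fibres and without any
transversality check. We know of no published proof of (a) and (b) other
than~\cite{kera2025}. Kambe, Maeda and Vaccon~\cite{kambe} study a different
question, namely whether left-invertible matrices yield a dense family of
generating sets.

\section{Preliminaries}

Let $K[X]=K[x_1,\dots,x_n]$ with $n\ge1$, and let $K[X]_{\le d}$ consist of
the polynomials of degree at most $d$. An identity $g=\sum_i c_if_i$ is a
linear system in the coefficients of the $c_i$, so extending the field does
not affect whether two ideals are equal. \emph{We therefore take $K$ to be
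algebraically closed}, and view data over an arbitrary field $k$ as data over
$K=\bar k$. We write $V(\cdot)\subset K^n$ for the zero set, which is finite
for a zero-dimensional ideal.

An \emph{order ideal} is a finite nonempty set $\cO$ of monomials that
contains all divisors of its members. Its \emph{border} is
$\partial\cO=\bigcup_i x_i\cO\setminus\cO$. The \emph{$\cO$-border basis} of
an ideal $\cI$ with $K[X]=\cI\oplus\operatorname{span}\cO$ has one element of
$\cI\cap(b+\operatorname{span}\cO)$ for each $b\in\partial\cO$, and it
generates $\cI$~\cite{kehrein}.

\subsection{Defining generic transforms}

Fix a column $G=(g_1,\dots,g_s)^\top$ generating $\cI$, and a degree bound
$d$. For $A=(a_{ij})\in K[X]_{\le d}^{r\times s}$ put
$F=AG=(f_1,\dots,f_r)^\top$. Clearly $\ideal{F}\subset\cI$. Let $\cA$ be the
list of all $D=rs\binom{n+d}{n}$ coefficients of $A$, regarded as
indeterminates.

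\begin{definition}
A property holds for \emph{generic} $A$ if there is a nonzero $w\in K[\cA]$
such that it holds whenever $w(A)\ne0$.
\end{definition}

This is the setting of~\cite[Appendix~C]{kera2025}, where $d\ge1$ is assumed.
Finitely many generic properties hold together for generic $A$, as one sees by
multiplying their polynomials. If $k\subset K$ is an infinite field, then
$w\neq0$ defines a dense open subset of $k^D$. Finite fields are treated in
Corollary~\ref{cor:finite}.

\subsection{Counting generators at a point}

For $p\in K^n$ let $\fm_p=\ideal{x_1-p_1,\dots,x_n-p_n}$, and write $[g]$ for
the class of $g\in\cI$ in the vector space $\cI/\fm_p\cI$. Since
$a-a(p)\in\fm_p$, we have $[ag]=a(p)[g]$ for all $a\in K[X]$. Hence
$[g_1],\dots,[g_s]$ span this space, and
\begin{equation}\label{eq:classes}
[f_i]=\sum_{j=1}^s a_{ij}(p)\,[g_j].
\end{equation}

\begin{definition}
The \emph{local number of generators} of a zero-dimensional ideal $\cI$ is
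\[
\mu(\cI)=\max_{p\in V(\cI)}\dim_K\cI/\fm_p\cI ,
\]
taken to be $0$ if $V(\cI)$ is empty.
\end{definition}

\subsection{Three textbook facts}

The proof of the main theorem uses only linear algebra and the following
facts.

\begin{fact}[Algebraic dependence]\label{fact:dep}
In a field generated over $K$ by $m$ elements, any list of more than $m$
elements satisfies a nonzero polynomial relation over $K$.
\end{fact}

\begin{fact}[Nakayama's lemma]\label{fact:nak}
Elements of an ideal $\cI\subset K[X]$ generate it if and only if their
classes span $\cI/\fm_p\cI$ for every $p\in K^n$.
\end{fact}

\begin{fact}[Extension of homomorphisms]\label{fact:ext}
Let $\varphi:R\to S$ be an injective homomorphism of finitely generated
$K$-algebras that are domains. There is a nonzero $v\in R$ such that every
$K$-algebra homomorphism $R\to K$ that is nonzero on $v$ equals
$\sigma\circ\varphi$ for some $K$-algebra homomorphism $\sigma:S\to K$.
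\end{fact}

Fact~\ref{fact:dep} is the basic property of transcendence degree.
Fact~\ref{fact:nak} is \cite[Propositions~2.8 and~3.9]{am}, since the $\fm_p$
are the maximal ideals of $K[X]$. Fact~\ref{fact:ext} is
\cite[Proposition~5.23]{am}.

\section{The ideal-invariant generator transform}

We first exhibit the obstruction to (b), and then state the theorem and its
consequences. The proofs are in Appendix~\ref{app:transform}.

\subsection{The number of rows required}

\begin{example}\label{ex:counter}
Let $n=2$ and $G=(x_1^3,\,x_1^2x_2,\,x_1x_2^2,\,x_2^3)^\top$. This is the
border basis of the zero-dimensional ideal $\cI=\ideal{x_1,x_2}^3$ for the
order ideal of monomials of degree at most two. Take any
$f_1,f_2,f_3\in\cI$. They have no terms of degree below three, so the cubic
part of any $\sum_i c_if_i$ lies in the span of their three cubic parts. That
span cannot contain all four elements of $G$. Thus $\ideal{AG}\ne\ideal{G}$
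for \emph{every} $A$ with $r=3>n$ rows, over every field.
\end{example}

In this example $\mu(\cI)=4$. More generally
$\mu(\ideal{x_1,x_2}^m)=m+1$, so no threshold depending only on $n$ can serve
all zero-dimensional ideals. The next theorem shows that there is no other
obstruction.

\begin{restatable}{theorem}{Transform}\label{thm:main}
Let $G\in K[X]^s$ be any generating set of a zero-dimensional ideal $\cI$, and
let $F=AG$ with $A\in K[X]_{\le d}^{r\times s}$.
\begin{enumerate}
\item If $r\le n$ and $d\ge1$, then for generic $A$ the system $F$ has a zero
outside $V(\cI)$. In particular, $\ideal{F}\ne\ideal{G}$.
\item If $r>n$, then $V(F)=V(\cI)$ for generic $A$. If also $r\ge\mu(\cI)$,
then $\ideal{F}=\ideal{G}$ for generic $A$.
\item If $r<\mu(\cI)$, then $\ideal{F}\ne\ideal{G}$ for every $A$.
\end{enumerate}
\end{restatable}

Part~1 contains (a). Parts~2 and~3 decide (b) in every case. They also show
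that (b) is always true at the level of zero sets.

\begin{corollary}\label{cor:radical}
Let $k$ be any field, and let $G\in k[X]^s$ generate a zero-dimensional
radical ideal of $k[X]$, such as the vanishing ideal of a finite subset of
$k^n$. Then $\mu(\cI)\le n$. Hence, for $d\ge1$, assertions \textup{(a)} and
\textup{(b)} hold as printed.
\end{corollary}

\begin{remark}
Part~2 allows $d=0$, so constant matrices suffice. Part~1 needs $d\ge1$, since
an invertible constant matrix preserves the ideal of the border basis
$(x_1,\dots,x_n)^\top$.
\end{remark}

\subsection{Sampling over finite fields}

\begin{corollary}\label{cor:finite}
In Theorem~\ref{thm:main}, let $r\ge\max\{n+1,\mu(\cI)\}$, and let $e$ be a
positive integer with $e\ge d+\max_j\deg g_j$. Fix the non-constant
coefficients of $A$ arbitrarily, and draw its constant coefficients
independently and uniformly from a finite nonempty set $T\subset K$. Then
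\[
\Pr\bigl[\ideal{AG}\ne\ideal{G}\bigr]\;\le\;
\frac{s(n+1)e^n+\mu(\cI)\,|V(\cI)|}{|T|}.
\]
\end{corollary}

By averaging, the bound holds with $|T|=q$ when $A$ is uniform in
$\mathbb{F}_q[X]_{\le d}^{r\times s}$. We always have $\mu(\cI)\le s$, and
$|V(\cI)|\le|\cO|$ for an $\cO$-border basis. For bases of bounded size and
degree, and fixed $d$, the failure probability is therefore $O(1/q)$.

\section{Conclusion}

The threshold $n+1$ for the generator transform comes from trading $r$
coefficients of $A$ for the $n$ coordinates of a zero. Writing this trade as a
substitution proves both directions of the theorem of Kera et al., once the
necessary condition $r\ge\mu(\cI)$ is included. Their data generation starts
from vanishing ideals, so the correction does not affect it.

\paragraph{Limitations and future work.}
Corollary~\ref{cor:finite} is too weak to explain the success rates observed
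in~\cite{kera2025} over fields with at most $127$ elements. It also does not
cover the sparse sampling used there, in which the constant coefficients are
not uniform. Sharper estimates in that regime would be useful.

\appendix

\section{Generator transform}\label{app:transform}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:proof}

\Transform*

\begin{proof}
Fix $j$ with $g_j\ne0$; one exists because $\cI\neq0$. Split $\cA=(\cB,t)$,
where $t=(t_1,\dots,t_r)^\top$ holds the constant coefficients of the $j$-th
column of $A$. They contribute $g_jt$ to $F$, so
\begin{equation}\label{eq:key}
F=g_j\cdot\bigl(t-y(\cB,X)\bigr),
\end{equation}
where the $r$ entries of $y$ lie in the domain $S=K[\cB,X,1/g_j]$. Consider
the substitution
\[
\varphi:K[\cB,t]\to S,\qquad w(\cB,t)\mapsto w(\cB,y).
\]

\textbf{Part 1.} We show that $\varphi$ is injective. Split $\cB=(\cC,M)$,
where $M$ is the $r\times n$ matrix of linear coefficients of the $j$-th
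column of $A$; it exists because $d\ge1$. With $x=(x_1,\dots,x_n)^\top$ we
have $y=-Mx+u$, where $u$ does not involve $M$. Let $w\ne0$ have total degree
$\ell$ in the variables $(M,t)$, and let $w^*$ be its part of degree $\ell$ in
them. The part of $\varphi(w)=w(\cC,M,-Mx+u)$ of degree $\ell$ in $M$ is the
polynomial
\[
w^*(\cC,M,-Mx)\in K[\cC,M,X].
\]
Choose values $(\cC_0,M_0,t_0)$ at which both $w^*$ and an $r\times r$ minor
of $M$ are nonzero. This is possible because $r\le n$ and $K$ is infinite.
Then $-M_0x=t_0$ has a solution $x_0$, and the displayed polynomial is nonzero
at $(\cC_0,M_0,x_0)$. Hence $\varphi(w)\ne0$.

By Fact~\ref{fact:ext}, evaluation at a generic $A$ equals
$\sigma\circ\varphi$ for some $\sigma:S\to K$. Put $p=\sigma(x)$. Then
$g_j(p)\ne0$, because $g_j$ is a unit of $S$. The coefficients of $A$ satisfy
$t=\sigma(y)=y(\cB,p)$, so $F(p)=0$ by~\eqref{eq:key}.

\textbf{Part 2.} The $D$ elements $(\cB,y)$ lie in the field $K(\cB,X)$, which
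has $D-r+n<D$ generators. By Fact~\ref{fact:dep}, there is a nonzero
$w_j\in K[\cA]$ with $w_j(\cB,y)=0$. If $AG$ has a zero $p$ with
$g_j(p)\ne0$, then the coefficients of $A$ satisfy $t=y(\cB,p)$
by~\eqref{eq:key}, and so $w_j(A)=0$. Thus, for generic $A$, the polynomial
$g_j$ vanishes on $V(F)$. Applying this to each nonzero $g_j$ gives
$V(F)=V(\cI)$.

Now let $r\ge\mu(\cI)$ as well. By Fact~\ref{fact:nak}, it remains to show
that, for generic $A$, the $[f_i]$ span $\cI/\fm_p\cI$ at all points $p$
simultaneously.
\begin{itemize}
\item If $p\notin V(\cI)=V(F)$, then some $f_i(p)\ne0$. For every $g\in\cI$ we
have $f_i(p)[g]=[f_ig]=g(p)[f_i]$, so $[f_i]$ alone spans.
\item If $p\in V(\cI)$, choose a basis $[g_{j_1}],\dots,[g_{j_m}]$, where
$m\le\mu(\cI)\le r$. By~\eqref{eq:classes}, the determinant $\Delta_p$ of
$[f_1],\dots,[f_m]$ in this basis is a polynomial in $\cA$. It is nonzero,
since it equals $1$ when the first $m$ rows of $A$ are the unit vectors
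selecting $g_{j_1},\dots,g_{j_m}$. As $V(\cI)$ is finite, a generic $A$ has
$\Delta_p(A)\ne0$ for all these $p$.
\end{itemize}

\textbf{Part 3.} For some $p$, the space $\cI/\fm_p\cI$ has dimension greater
than $r$. It is not spanned by $r$ classes, so $\ideal{F}\ne\cI$ by
Fact~\ref{fact:nak}.
\end{proof}

\begin{remark}
Fact~\ref{fact:ext} serves only to pass from indeterminate coefficients to an
open set of values. Over the field $K(\cA)$, the inequality
$\ideal{F}\ne\ideal{G}$ follows from injectivity alone. Indeed, equality would
give $wg_j\in\ideal{F}\subset K[\cA,X]$ for some nonzero $w\in K[\cA]$, and
setting $t=y$ would give $\varphi(w)=0$.
\end{remark}

\subsection{Proofs of the corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:radical}]
The ideal $J=\ideal{G}\subset k[X]$ is an intersection of finitely many
distinct maximal ideals. For $p\in V(\cI)$, one of them is
$\mathfrak n=\fm_p\cap k[X]$. It has $n$ generators $q_1,\dots,q_n$, where
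$q_i\in k[x_1,\dots,x_i]$ lifts the minimal polynomial of $p_i$ over
$k(p_1,\dots,p_{i-1})$. (For $p\in k^n$, take $q_i=x_i-p_i$.) Choose
$c\in k[X]\setminus\mathfrak n$ lying in all the other maximal ideals of the
intersection. Then $c(p)\ne0$ and $cq_i\in J$. Writing
$g_j=\sum_i b_{ji}q_i$, we get
\[
c(p)[g_j]=\sum_{i=1}^n b_{ji}(p)\,[cq_i].
\]
So $n$ classes span $\cI/\fm_p\cI$. Hence $\mu(\cI)\le n$, and
Theorem~\ref{thm:main} gives (a) and (b).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:finite}]
We use the Schwartz--Zippel lemma~\cite{schwartz}: a nonzero polynomial of
degree at most $N$ vanishes with probability at most $N/|T|$ when its
variables are drawn independently and uniformly from $T$.

Fix $j$ with $g_j\ne0$, and condition on all coefficients except
$t_1,\dots,t_{n+1}$ in~\eqref{eq:key}. Then $g_j$ and all $g_jy_i$ lie in
$K[X]_{\le e}$. For $N=(n+1)e^n$, consider the linear map
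\[
K[t_1,\dots,t_{n+1}]_{\le N}\to K[X]_{\le Ne},\qquad
w\mapsto g_j^N\,w(y_1,\dots,y_{n+1}).
\]
Its kernel contains some $w\ne0$, because
\[
\binom{Ne+n}{n}\le e^n\binom{N+n}{n}
<\frac{N+n+1}{n+1}\binom{N+n}{n}=\binom{N+n+1}{n+1}.
\]
A zero of $F$ at which $g_j\ne0$ forces $w(t_1,\dots,t_{n+1})=0$, which has
probability at most $N/|T|$. Summing over $j$ gives
$\Pr[V(F)\ne V(\cI)]\le sN/|T|$.

For $p\in V(\cI)$, the determinant $\Delta_p$ is a nonzero polynomial of
degree at most $\mu(\cI)$ in the entries of $A(p)$. These entries are fixed
translates of the constant coefficients of $A$. Hence
$\Pr[\Delta_p(A)=0]\le\mu(\cI)/|T|$. If none of these events occurs, then
$\ideal{F}=\cI$ by the argument of Part~2, and a union bound finishes the
proof.
\end{proof}

\subsection{Comparison with the original argument}

Let $Q\subset K[\cA,X]$ be the ideal generated by $AG$ with indeterminate
coefficients, and let $Q^{ec}$ be the contraction to $K[\cA,X]$ of its
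extension to $K(X)[\cA]$. The proof in~\cite{kera2025} rests on the identity
$Q^{ec}=Q:g_j$ for every $j$ (Proposition~C.9(3), as applied in
Proposition~C.10). It then splits $Q$, estimates the codimensions of primary
components, and specializes a parametric Gr\"obner basis when $r=n$.

That identity fails in Example~\ref{ex:counter}. By~\eqref{eq:key}, we have
$t\equiv y$ modulo the extension of $Q$, so the nonzero polynomial
$w_1\in K[\cA]$ of Part~2 lies in $Q^{ec}$. The identity would give
$w_1g_j\in Q$ for all $j$. Any $A$ with $w_1(A)\ne0$ would then produce three
generators of $\ideal{x_1,x_2}^3$, which is impossible. Passing to $K(X)$
discards the behaviour of $F$ at the zeros of $G$. In
Appendix~\ref{app:proof}, that behaviour is controlled by the determinants
$\Delta_p$.

\section{Border basis sampling}\label{app:sampling}

The bases to which~\cite{kera2025} applies the transform come from its
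Theorem~4.2. For completeness we include a direct proof, with the sign of the
null vectors corrected to match the $g_i$. The reasoning is standard for
vanishing ideals and border bases~\cite{moller,kehrein}.

\begin{theorem}
Let $\cO=\{o_1,\dots,o_\nu\}$ be an order ideal with border
$\{b_1,\dots,b_s\}$, and let $P=\{p_1,\dots,p_\nu\}\subset k^n$ for any field
$k$. Put $\cO(P)=(o_j(p_l))_{lj}$ and $\partial\cO(P)=(b_i(p_l))_{li}$.
Suppose that $\cO(P)$ is invertible, and let
$c_i=(c_{i1},\dots,c_{i\nu})^\top$ be the $i$-th column of
$\cO(P)^{-1}\partial\cO(P)$. Then the vectors $(\mathbf e_i,-c_i)$, with
$\mathbf e_i$ the unit vectors of $k^s$, form a basis of the nullspace of
$[\,\partial\cO(P)\ \ \cO(P)\,]$. Moreover, the polynomials
$g_i=b_i-\sum_jc_{ij}o_j$ form the $\cO$-border basis of the vanishing ideal
$\cI(P)$.
\end{theorem}

\begin{proof}
A vector $(z,z')$ is in the nullspace exactly when
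$z'=-\cO(P)^{-1}\partial\cO(P)\,z$. This gives the first claim and shows that
$\ideal{G}\subset\cI(P)$. The space $\ideal{G}+\operatorname{span}\cO$
contains $1$. It is closed under multiplication by the variables, since each
$x_lo_j$ either lies in $\cO$ or is some
$b_i\in g_i+\operatorname{span}\cO$. So it equals $k[X]$. Invertibility of
$\cO(P)$ means that $\cI(P)\cap\operatorname{span}\cO=0$. Therefore
$\cI(P)=\ideal{G}$ and $k[X]=\cI(P)\oplus\operatorname{span}\cO$.
\end{proof}

\end{document}
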